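# Transport map variations and the HJB equation of a multiagent control problem: two dimension thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a multiagent control problem solves a Hamilton–Jacobi–Bellman equation in the Wasserstein space when the variations used to differentiate it may split mass. We ask at which measures $\mu$ this remains true if one uses only the variations $(\mathrm{Id}+h\phi)\sharp\mu$, one direction at a time. For Lipschitz costs and Lipschitz dynamics with compact convex values on $\mathbb T^d$, it is true at every measure of full dimension $d$. If the velocity sets of the crowd are convex bodies with $C^1$ boundary, it is enough that $\mu$ vanish on the sets of finite $\mathcal H^{d-1/2}$ measure. For $d\ge2$, neither exponent can be lowered in its class of dynamics. On the circle it is enough that $\mu$ have no atoms.

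## 1. Introduction

This paper deals with the choice of variations in the Hamilton–Jacobi–Bellman (HJB) equation of a control problem on $\mathscr P(\mathbb T^d)$, the space of probability measures on the torus.

Several notions of viscosity solution are available for such equations, with semidifferentials made of vector fields [CQ, JMQ1, JMQ2] or of plans (see e.g. [BL]). Capuani, Marigonda and Quincampoix [CMQ] define semidifferentials by testing along each *admissible variation*, a family of transport plans which leaves the diagonal at a linear rate. They apply this notion to the value function $V$ of a problem with one leader and a crowd of followers. They also note that keeping only the *transport map variations* $(\mathrm{Id},\mathrm{Id}+h\phi)\sharp\mu$ links their definition to those of [CQ] and [BaF].

Testing along fewer variations enlarges the subdifferential, so the equation becomes harder to satisfy. It is therefore natural to ask: *at which measures does $V$ still solve the equation when only transport map variations are used?*

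In finite dimension, directional derivatives characterize the value function [Su]. Directional derivatives along maps have also been used for crowds driven by Lipschitz vector fields [BaF, BoF]; see also [AV]. Such crowds never split. The crowds of [CMQ] may split, and the equation can then fail along maps at a Dirac mass (Example 2.4). Optimal transport suggests that the critical dimension should be $d-1$, since a measure which vanishes on Lipschitz hypersurfaces is never split by a quadratic optimal plan [Mc, Gi].

In this paper we show that this guess is wrong for $d\ge 2$. Under the Lipschitz and convexity assumptions of [CMQ], Theorem 4.1 gives the equation along transport maps in each of the following cases:

- $d=1$ and $\mu$ has no atoms;
- $\mu$ has upper entropy dimension $d$;
- the velocity sets of the followers are $C^1$ convex bodies, or strictly convex bodies, and $\mu$ vanishes on the sets of finite $\mathcal H^{d-1/2}$ measure.

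In each case we find a single transport map which is optimal to first order. For $d\ge2$, Theorem 5.1 gives counterexamples with constant dynamics. Their dimension is arbitrarily close to $d-\frac12$ for a $C^1$ velocity set, and arbitrarily close to $d$ for a polytope. We do not know whether $d-\frac12$ is sharp among strictly convex velocity sets.

The half-integer has the following origin. After a wrong start lasting a time $h$, two nearby agents can make up for the delay by exchanging their future trajectories. At distance $\ell$ this costs about $\ell^2$, so a partner must be found in a tube of width $h$ and length $o(\sqrt h)$. The torus contains about $h^{-(d-1/2)}$ tubes of width $h$ and length $\sqrt h$.

The proofs adapt some classical ideas: variation by a change of time [DM], the uncrossing argument of Monge and Mather [Vi, Chapter 8], and the use of entropy to find scales of equidistribution [Ho]. The effect of small centred splittings on a measure, which we meet in Lemma A.2, is studied on the real line by Aussedat [Au], without a control problem. Our counterexamples concern the direction-by-direction definition. They do not contradict results such as those of [CQ, JMQ1], where the remainder is uniform over the directions.

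The paper is organized as follows. Section 2 describes the model and the semidifferentials. Section 3 gives two ways to vary an optimal trajectory. Section 4 proves the HJB equation along transport maps, and Section 5 shows that the thresholds are sharp. Two technical lemmas are postponed to the Appendix.

## 2. Model description

### 2.1. Preliminaries

We refer to [AGS] for Wasserstein spaces, disintegration and gluing, and to [AF] for measurable selections. Curves in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with their lifts starting in $[0,1)^d$, and $e_s(\gamma)=\gamma_s$. The canonical basis of $\mathbb R^d$ is $(\mathbf e_i)$. A *convex body* is a compact convex set with nonempty interior.

We use $W_q$ also for finite measures of equal mass, and we denote the mass of $\alpha$ by $|\alpha|$. Adding plans shows that $W_2^2$, and hence $W_2$, is subadditive under sums of pairs of measures.

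We need the following density estimate [Ma, Theorem 6.9]. If $\mu$ vanishes on the Borel sets of finite $\mathcal H^{d'}$ measure, then
$$\mu(B(x,r))=o(r^{d'})\quad\text{as }r\to0,\text{ for }\mu\text{-a.e. }x.\tag{2.1}$$

Let $\mathcal D_m$ be the partition into dyadic cubes of side $2^{-m}$, and set $\mathrm{Ent}_m(\mu)=-\sum_{Q\in\mathcal D_m}\mu(Q)\log_2\mu(Q)$. We say that $\mu$ has *full dimension* if its upper entropy dimension $\limsup_m\mathrm{Ent}_m(\mu)/m$ equals $d$. By (2.1) and Fatou's lemma, this holds if $\mu$ vanishes on the sets of Hausdorff dimension less than $d$.

Given a Borel family $\kappa=\{\kappa_x\}\subseteq\mathscr P(\mathbb R^d)$, we write $\mu[h\kappa]$ for the image of $\mu\otimes\kappa_x$ under $(x,v)\mapsto x+hv$.

### 2.2. The control problem

We keep the assumptions of [CMQ] throughout.

- The set-valued maps $F(t,\xi,\mu)$ and $G(t,\xi,x,\mu)$ have nonempty compact convex values in $\mathbb R^d$ and are Lipschitz for the Hausdorff distance.
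- The costs $\mathscr L(\xi,\mu)$ and $\mathscr G(\xi,\mu)$ are Lipschitz.

Here $t\in[0,T]$, $\xi,x\in\mathbb T^d$, and $\mathscr P(\mathbb T^d)$ carries the distance $W_2$. All the values of $F$ and $G$ lie in a ball $\overline B_M$.

A trajectory $(\xi_s,\mu_s)$ is admissible if
$$\dot\xi_s\in F(s,\xi_s,\mu_s),\qquad \partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0,\qquad v_s(x)\in G(s,\xi_s,x,\mu_s)$$
for some Borel field $v$. By the superposition principle and convexity, the last two conditions hold if and only if $\mu_s=e_s\sharp\eta$ for a probability $\eta$ concentrated on solutions of $\dot\gamma_s\in G(s,\xi_s,\gamma_s,\mu_s)$. We then say that $\eta$ *represents* the trajectory.

The value function is
$$V(t,\xi,\mu)=\inf\Big\{\int_t^T\mathscr L(\xi_s,\mu_s)\,ds+\mathscr G(\xi_T,\mu_T)\Big\},$$
where the infimum is over the admissible trajectories with $(\xi_t,\mu_t)=(\xi,\mu)$. It is standard that $V$ is Lipschitz and that the infimum is attained [CMQ, Sections 4 and 5].

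Let $z=(t,\xi,\mu)$ with $t<T$. A *feasible direction* at $z$ is a pair $(a,w)$, where $a\in F(z)$ and $w$ is a Borel selection of $G(t,\xi,\cdot,\mu)$. The Hamiltonian is
$$H(z,p_\xi,p)=\mathscr L(\xi,\mu)+\inf_{(a,w)\text{ feasible}}\big\{\langle p_\xi,a\rangle+\langle p,w\rangle_{L^2_\mu}\big\}.$$

### 2.3. Sub/superdifferentials along transport maps

The next definition is that of [CMQ, Section 3.3], restricted to transport map variations.

**Definition 2.1.** A triple $(p_t,p_\xi,p)\in\mathbb R\times\mathbb R^d\times L^2_\mu$ belongs to $\partial^-_{\rm map}V(z)$ if, for every $\phi\in L^2_\mu$,
$$\liminf_{h\to0^+,\ y\to0}\frac{V(t+h,\xi+y,(\mathrm{Id}+h\phi)\sharp\mu)-V(z)-p_th-\langle p_\xi,y\rangle-h\langle p,\phi\rangle_{L^2_\mu}}{h+|y|}\ge0 .$$
We set $\partial^+_{\rm map}V=-\partial^-_{\rm map}(-V)$. We say that $V$ *solves the HJB equation along transport maps at $z$* if
$$p_t+H(z,p_\xi,p)\ge0\quad\text{on }\partial^+_{\rm map}V(z),\tag{2.2}$$
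$$p_t+H(z,p_\xi,p)\le0\quad\text{on }\partial^-_{\rm map}V(z).\tag{2.3}$$

Since $V$ is Lipschitz, these sets do not change if $\phi$ is required to be smooth. The loss caused by an initial move is measured by
$$R_h(a,\nu)=V(t+h,\xi+ha,\nu)-V(z)+h\mathscr L(\xi,\mu).$$

**Definition 2.2.** A feasible direction $(a,w)$ is *optimal* if
$$\liminf_{h\to0^+}\frac1hR_h\big(a,(\mathrm{Id}+hw)\sharp\mu\big)=0.\tag{2.4}$$

**Lemma 2.3.** *If $a\in F(z)$ and each $\kappa_x$ is concentrated on $G(t,\xi,x,\mu)$, then $R_h(a,\mu[h\kappa])\ge-Ch^2$. Inequality (2.2) always holds, and (2.3) holds whenever an optimal direction exists.*

*Proof.* Let all agents move on straight lines with the given velocities during $[t,t+h]$, and then continue optimally. The velocities are within $Ch$ of the admissible sets on $[t,t+h]$, and are admissible afterwards. Lemma A.1 gives the first claim.

Now take $y=ha$ and $\phi=w$ in Definition 2.1. Letting $(a,w)$ range over all feasible directions gives (2.2). Taking an optimal one gives (2.3). ∎

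**Example 2.4.** Let $d=1$, $T=1/8$, $F=\{0\}$, $G=[-1,1]$, $\mathscr L=0$ and $\mathscr G=W_1(\cdot,\frac12(\delta_{-T}+\delta_T))$. Then $V(0,\xi,\delta_0)=0$, while for small $h$ and $x$
$$V(h,\xi,\delta_x)\ge\tfrac12\big[(h-x)_++(h+x)_+\big]\ge h.$$
Hence $(1,0,0)\in\partial^-_{\rm map}V(0,\xi,\delta_0)$, and (2.3) fails.

## 3. Variations of an optimal trajectory

In Sections 3 and 4 we fix a state, which after a shift of time is $z=(0,\xi_0,\mu_0)$. We fix an optimal trajectory $(\xi_s,\mu_s)$ from $z$, represented by $\eta$. The map $G_s(x):=G(s,\xi_s,x,\mu_s)$ is Lipschitz in $(s,x)$.

We first measure how much it costs a part of the crowd to start with a prescribed velocity and then rejoin the optimal motion.

**Definition 3.1.** Let $0\le\alpha\le\eta$, and let $u$ be a Borel map from curves to $\overline B_M$. We define $c_h(\alpha,u)$ as the infimum of
$$W_2\big(e_h\sharp\beta,(e_0+hu)\sharp\alpha\big)+\int_h^T\Big[W_2(e_s\sharp\beta,e_s\sharp\alpha)+\big\|\operatorname{dist}(\dot\gamma_s,G_s(\gamma_s))\big\|_{L^2_\beta}\Big]ds$$
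over the measures $\beta$ on $M$-Lipschitz curves on $[h,T]$ with $e_T\sharp\beta=e_T\sharp\alpha$.

We say that $\alpha$ *accepts* $u$ if $c_h(\alpha,u)=o(h)$. We say that $\alpha$ is *flexible* if it accepts $w\circ e_0$ for every Borel $w:\mathbb T^d\to\overline B_M$.

The quantity $c_h$ is subadditive in $\alpha$. Leaving the curves unchanged gives
$$c_h(\alpha,u)\le2Mh|\alpha|^{1/2}.\tag{3.1}$$
Consequently, if each $\alpha_n$ accepts $u$ and $\sum_n\alpha_n\le\eta$, then $\sum_n\alpha_n$ accepts $u$.

### 3.1. Change of time

Let $\Theta_\rho$ be the set of bounded probability densities supported in $[0,\rho]$. For a Lipschitz curve $\gamma$, set
$$K(\gamma)=\bigcap_{\rho>0}\overline{\Big\{\int\theta(r)\dot\gamma_r\,dr:\ \theta\in\Theta_\rho\Big\}} .$$
This set is nonempty, compact and convex, and $\operatorname{dist}((\gamma_s-\gamma_0)/s,K(\gamma))\to0$ as $s\to0$. Its support function is $p\mapsto\operatorname{ess\,limsup}_{s\to0}\langle p,\dot\gamma_s\rangle$, so it depends measurably on $\gamma$. We have $K(\xi)\subseteq F(z)$, and $K(\gamma)\subseteq G_0(\gamma_0)$ for $\eta$-a.e. $\gamma$. We also set
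$$\Phi(\gamma)=\overline{\{v+(A-1)(v-v'):\ v\in K(\gamma),\ v'\in G_0(\gamma_0),\ A\ge1\}}\supseteq K(\gamma).$$

**Lemma 3.2.** *If $u(\gamma)\in\Phi(\gamma)$ for $\alpha$-a.e. $\gamma$, then $\alpha$ accepts $u$.*

*Proof.* Fix $\varepsilon>0$. The set $v-G_0(\gamma_0)$ is convex and contains $0$, so the sets defining $\Phi$ increase with $A$. Hence there is a single $A$ such that, outside a set of $\alpha$-measure at most $\varepsilon^2$, we can measurably choose $v\in K(\gamma)$ and $v'\in G_0(\gamma_0)$ with
$$|Av-(A-1)v'-u(\gamma)|\le\varepsilon .$$

Let $\rho=\min\{T,\varepsilon/A\}$. In a countable $L^1$-dense subset of $\Theta_\rho$, choose the first $\theta=\theta_\gamma$ such that $m:=\int\theta\dot\gamma$ satisfies $|m-v|\le\varepsilon/A$. After discarding another set of measure at most $\varepsilon^2$, the densities $\theta_\gamma$ are uniformly bounded.

Let $k=Ah$, with $h$ so small that $k\theta\le1/2$. The map
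$$\psi(r)=r+k\int_r^T\theta$$
is a bi-Lipschitz bijection from $[0,T]$ onto $[k,T]$, and it is the identity on $[\rho,T]$. Define
$$\tilde\gamma_{\psi(r)}=\gamma_r+k\int_r^T\theta\dot\gamma\quad(0\le r\le T),\qquad \tilde\gamma_s=\gamma_0+km-(k-s)v'\quad(h\le s\le k).$$
Then $\dot{\tilde\gamma}_{\psi(r)}=\dot\gamma_r$ a.e., so $\tilde\gamma$ is $M$-Lipschitz. Since $|\psi(r)-r|\le k$, we have
$$|\tilde\gamma_s-\gamma_s|+\operatorname{dist}(\dot{\tilde\gamma}_s,G_s(\tilde\gamma_s))\le Ck\,\mathbf 1_{s\le\rho},\qquad|\tilde\gamma_h-\gamma_0-hu(\gamma)|\le2\varepsilon h .$$

Use these curves on the retained set and (3.1) on the discarded one. Since $k\rho\le\varepsilon h$, we obtain $c_h(\alpha,u)\le C\varepsilon h$ for small $h$, with $C$ independent of $\varepsilon$. ∎

**Proposition 3.3.** *Let $a\in K(\xi)$. If $\eta$ accepts $u$ and $u(\gamma)\in G_0(\gamma_0)$ a.e., then*
$$R_h\big(a,(e_0+hu)\sharp\eta\big)=o(h).$$
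*In particular, this holds for every Borel selection $u$ of $K$, with no assumption on $\mu_0$.*

*Proof.* Apply the preceding construction to the single curve $\xi$, with $A=1$. It gives $M$-Lipschitz curves $\zeta=\zeta^h$ on $[h,T]$ with $\zeta_T=\xi_T$ and
$$|\zeta_h-\xi_0-ha|+\int_h^T\big[|\zeta_s-\xi_s|+\operatorname{dist}(\dot\zeta_s,F(s,\zeta_s,\mu_s))\big]ds=o(h).$$
Take $\beta$ which attains $c_h(\eta,u)$ up to $h^2$. By Lemma A.1, the Lipschitz continuity of the data, and optimality,
$$V(h,\zeta_h,e_h\sharp\beta)\le\int_h^T\mathscr L(\xi_s,\mu_s)\,ds+\mathscr G(\xi_T,\mu_T)+o(h)=V(z)-h\mathscr L(\xi_0,\mu_0)+o(h).$$
Since $V$ is Lipschitz, $R_h(a,(e_0+hu)\sharp\eta)\le o(h)$. Lemma 2.3 gives the opposite inequality. The last assertion follows from Lemma 3.2. ∎

Thus straight lines always suffice, provided that agents with the same origin may use different velocities.

### 3.2. Exchange of agents

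**Lemma 3.4.** *Let $\alpha^++\alpha^-\le\eta$, where $e_0\sharp\alpha^+=e_0\sharp\alpha^-=\lambda$ and*
$$\sup_x\lambda(B(x,r))=o(r^{d-1/2}).\tag{3.2}$$
*Suppose that there are $b\ne0$ and $\sigma\in(0,T)$ such that $\alpha^\pm$-a.e. $\gamma$ satisfies*
$$\overline B\Big(\frac{\gamma_s-\gamma_0}s\pm b,\ \sigma\Big)\subseteq G_0(\gamma_0)\qquad\text{for all }0<s\le\sigma.\tag{3.3$\pm$}$$
*Then $\alpha^++\alpha^-$ is flexible.*

*Proof.* Fix $w:\mathbb T^d\to\overline B_M$ and $\varepsilon>0$. Set $A=1+(2M+\sqrt d)/\sigma$ and $\ell=\varepsilon\sqrt h$.

*Step 1: matching.* Tile $\mathbb R^d$ by boxes with one edge $\ell b$ and $d-1$ orthogonal edges of length $h$. At most $C/(\ell h^{d-1})$ boxes meet $[0,1)^d$. Let $f(x)=\langle x,b\rangle/|b|^2$. By (3.2) there is $m_h=o(h^{d-1/2})$ such that the intersection of any box with any slab $\{r\le f\le r+Ah\}$ has $\lambda$-measure less than $m_h$.

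For a box $Q$, let $q$ be the nondecreasing quantile function of $f\sharp(\lambda|_Q)$ on $(0,\lambda(Q))$. Let $\lambda_y$ be the conditional probability of $\lambda|_Q$ given $f=y$. Put
$$\pi_Q=\int_0^{(\lambda(Q)-m_h)_+}\lambda_{q(r)}\otimes\lambda_{q(r+m_h)}\,dr,\qquad\pi=\sum_Q\pi_Q .$$
Both marginals of $\pi$ are at most $\lambda$, and
$$|\lambda|-|\pi|\le\frac{Cm_h}{\varepsilon h^{d-1/2}}\longrightarrow0.\tag{3.4}$$
The interval $[q(r),q(r+m_h)]$ carries mass at least $m_h$, so its length exceeds $Ah$. Therefore $\pi$-a.e. pair $(x^-,x^+)$ satisfies
$$x^+-x^-=\tau b+y,\qquad Ah\le\tau\le\ell,\qquad|y|\le\sqrt d\,h .$$

*Step 2: exchange.* Given such a pair, draw $\gamma^\pm$ from the conditional law of $\alpha^\pm$ given $\gamma_0=x^\pm$. Let $\tilde\gamma^\pm$ go in a straight line from $x^\mp+hw(x^\mp)$ at time $h$ to $\gamma^\pm_\tau$ at time $\tau$, and then follow $\gamma^\pm$.

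Let $h$ be so small that $\ell\le\sigma$, and set $v^\pm=(\gamma^\pm_\tau-x^\pm)/\tau\pm b$. The velocity on the straight part is
$$v^\pm+\frac{hv^\pm\pm y-hw(x^\mp)}{\tau-h}.$$
By the choice of $A$ it lies within $\sigma$ of $v^\pm$, so it belongs to $G_0(x^\pm)$. Thus $\tilde\gamma^\pm$ is $M$-Lipschitz, and
$$|\tilde\gamma^\pm_s-\gamma^\pm_s|+\operatorname{dist}(\dot{\tilde\gamma}^\pm_s,G_s(\tilde\gamma^\pm_s))\le C\ell\,\mathbf 1_{s\le\ell}.$$
At time $h$ the two new curves occupy exactly the two prescribed points $x^\pm+hw(x^\pm)$. Using (3.1) and (3.4) for the unmatched mass, we get
$$c_h(\alpha^++\alpha^-,w\circ e_0)\le C\varepsilon^2h+o(h).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## 4. HJB equation along transport maps

**Theorem 4.1.** *Let $z=(t,\xi,\mu)$ with $t<T$. Under the assumptions of Section 2.2, suppose that one of the following holds.*

(a) *$d=1$ and $\mu$ has no atoms.*

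(b) *$\mu$ has full dimension.*

(c) *The sets $G(t,\xi,x,\mu)$, $x\in\mathbb T^d$, are convex bodies, either all with $C^1$ boundary or all strictly convex, and $\mu$ vanishes on the sets of finite $\mathcal H^{d-1/2}$ measure.*

*Then there is an optimal direction at $z$, and $V$ solves the HJB equation along transport maps at $z$. In cases (a) and (c), and whenever $\mu$ is absolutely continuous, the direction can be chosen so that the liminf in (2.4) is a limit.*

*Proof.* We use the notation of Section 3 and fix $a\in K(\xi)$. By Lemma 2.3, it is enough to find $w$.

*Case (a).* Let $Q_s:(0,1)\to\mathbb R$ be the quantile function of the law of the lifted curves at time $s$. Each curve $s\mapsto Q_s(\omega)$ is $M$-Lipschitz. Two ordered curves which touch at a common point of differentiability have the same derivative there. Hence $\dot Q_s=\tilde v_s(Q_s)$ a.e., for a field $\tilde v$ which drives the lifted laws.

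On the line, a compactly supported flux is determined by its divergence. So $\tilde v_s$ is the conditional mean of $\dot\gamma_s$ given $\gamma_s$ under $\eta$, and it takes values in $G_s$ by convexity. We may therefore replace $\eta$ by the law of $Q$.

Since $\mu_0$ has no atoms, $Q_0$ is injective. A Borel selection of $K$ then has the form $w\circ e_0$ almost everywhere, and Proposition 3.3 applies.

*Case (b).* Let $u$ be a Borel selection of $K$. Let $\kappa_x$ be its conditional law under $\eta$ given $\gamma_0=x$, and let $w(x)\in G_0(x)$ be the barycenter of $\kappa_x$. Proposition 3.3 gives $R_h(a,\mu_0[h\kappa])=o(h)$. By Lemma A.2,
$$W_2\big(\mu_0[h\kappa],(\mathrm{Id}+hw)\sharp\mu_0\big)=o(h)$$
along some sequence $h\to0$, and along every sequence if $\mu_0$ is absolutely continuous. We conclude because $V$ is Lipschitz.

*Case (c).* Inductively, choose a flexible $\alpha_n\le\eta-\sum_{i<n}\alpha_i$ whose mass is at least half the supremum of the possible masses. Then $\sum_n\alpha_n$ is flexible, and $\bar\eta:=\eta-\sum_n\alpha_n$ dominates no nonzero flexible measure. By Proposition 3.3, it is enough to find a selection $w$ of $G_0$ such that $\bar\eta$ accepts $w\circ e_0$. Disintegrate $\bar\eta=\bar\lambda\otimes\bar\eta_x$ with respect to $e_0$.

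If $K(\gamma)$ meets the interior of $G_0(\gamma_0)$, then $\Phi(\gamma)=\mathbb R^d$. The restriction of $\bar\eta$ to such curves is flexible by Lemma 3.2, so it vanishes. Thus $K(\gamma)\subseteq\partial G_0(\gamma_0)$ for $\bar\eta$-a.e. $\gamma$.

*Claim.* For $\bar\lambda$-a.e. $x$ and $\bar\eta_x\otimes\bar\eta_x$-a.e. $(\gamma^+,\gamma^-)$, no vector $b$ satisfies
$$K(\gamma^+)+b\subseteq\operatorname{int}G_0(x),\qquad K(\gamma^-)-b\subseteq\operatorname{int}G_0(x).\tag{4.1}$$

*Proof of the Claim.* By compactness, (4.1) implies that $\gamma^\pm$ satisfies (3.3±) for some rational $b\ne0$ and rational $\sigma$. If the Claim fails, we can therefore fix $(b,\sigma)$ with the following property. If $B^\pm$ is the set of curves satisfying (3.3±), then
$$m(x):=\min\{\bar\eta_x(B^+),\bar\eta_x(B^-)\}>0$$
on a set $S$ with $\bar\lambda(S)>0$.

By (2.1) and Egorov's theorem, we may shrink $S$ so that $\mu_0(B(x,r))=o(r^{d-1/2})$ uniformly for $x\in S$. The measures
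$$\alpha^\pm=\frac12\int_Sm(x)\,\bar\eta_x(\,\cdot\mid B^\pm)\,d\bar\lambda(x)$$
are at most $\bar\eta/2$. Their common initial marginal is at most $\mu_0|_S$, so it satisfies (3.2). By Lemma 3.4 their sum is flexible, a contradiction. ⋄

Suppose first that the sets $G_0(x)$ are strictly convex. The convex set $K(\gamma)\subseteq\partial G_0(\gamma_0)$ is then a single point $v(\gamma)$. If $v(\gamma^+)\ne v(\gamma^-)$, then $b=\frac12(v(\gamma^-)-v(\gamma^+))$ satisfies (4.1). So $v=w\circ e_0$ holds $\bar\eta$-a.e. for some selection $w$, and Lemma 3.2 applies.

Suppose now that the boundaries are $C^1$. By separation, $K(\gamma)$ lies in a supporting hyperplane of $G_0(\gamma_0)$. Its outer unit normal $n(\gamma)$ is the only normal at each point of $K(\gamma)$. If $n(\gamma^+)\ne n(\gamma^-)$, then $b=\epsilon(n(\gamma^-)-n(\gamma^+))$ satisfies $\langle\pm b,n(\gamma^\pm)\rangle<0$. By compactness of $K(\gamma^\pm)$, (4.1) then holds for small $\epsilon>0$.

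The Claim thus shows that $n(\gamma)$ is $\bar\eta$-a.e. a function $n(x)$ of $x=\gamma_0$. Let $w(x)$ be a Borel maximizer of $\langle n(x),\cdot\rangle$ on $G_0(x)$. For $v\in K(\gamma)$, the closed cone generated by $v-G_0(x)$ is the half-space $\{\langle n(x),\cdot\rangle\ge0\}$, which contains $w(x)-v$. Hence $w(\gamma_0)\in\Phi(\gamma)$, and Lemma 3.2 applies again. ∎

## 5. Sharpness of the thresholds

Let $d\ge2$. Put $\mathbf n_1=\mathbf e_1$, $\mathbf n_2=\mathbf e_2$ and $\mathbf n_3=-\mathbf e_1-\mathbf e_2$, with indices in $\mathbb Z/3\mathbb Z$. We consider a $C^1$ convex body and a triangular prism:
$$\Gamma_1=[-\mathbf e_2,\mathbf e_2]+\overline B_1,\qquad\Gamma_2=\{v:\ \langle\mathbf n_k,v\rangle\ge-1\text{ for all }k,\ |v_m|\le1\text{ for }m\ge3\}.$$

**Theorem 5.1.** *Let $d\ge2$. Suppose that either $\Gamma=\Gamma_1$ and $0<d'<d-\frac12$, or $\Gamma=\Gamma_2$ and $0<d'<d$. Take $F\equiv\{\mathbf e_1\}$, $G\equiv\Gamma$ and $\mathscr G=0$. Then there are $T>0$, a running cost $\mathscr L\ge0$ which is Lipschitz even for $W_1$, and a probability $\mu$ satisfying*
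$$\mu(B(x,r))\le Cr^{d'}\quad\text{for all }x,r,\tag{5.1}$$
*such that (2.3) fails at $(0,0,\mu)$.*

A measure satisfying (5.1) vanishes on all sets of Hausdorff dimension less than $d'$. The proof of the theorem occupies the rest of this section.

### 5.1. Rigid patterns

We work in $\mathbb R^d$ on the time interval $[0,1]$. A *pattern* is a random curve $X_s=X^I_s(Z)$, where:

- $Z$ takes values in a compact set $E\subseteq[0,1]^d$;
- the *type* $I$ is uniform on a finite set and independent of $Z$;
- each curve $X^i(x)$ starts at $x$ and has velocity in $\Gamma$.

We write $\mu_s$ for the law of $X_s$, and $E^i_s=\{X^i_s(x):x\in E\}$.

A *competitor* with parameters $(\delta,h,w)$ is a random curve $Y$ on $[\delta,1]$ with velocity in $\Gamma$ and $Y_\delta=Z'+hw(Z')$, where $Z'$ has law $\mu_0$. If $\nu_s$ is the law of $Y_s$, the cost of the competitor is
$$J=\int_\delta^1W_1(\nu_s,\mu_s)\,ds .$$

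**Definition 5.2.** A pattern is *rigid* on $\Delta\subseteq(0,1)$ if there is $c>0$ with the following property. For every continuous $w:E\to\mathbb R^d$ and every sequence of competitors with parameters $(\delta,h,w)$ such that $\delta\in\Delta$, $\delta\to0$ and $h=O(\delta)$, we have $\liminf J/\delta\ge c$.

We omit the index of such sequences. When proving rigidity we may assume $J\le\delta$.

**Lemma 5.3.** *Suppose that finitely many patterns are rigid on sets which together cover an interval $(0,\delta_0)$, and that their initial laws satisfy (5.1). Then the conclusion of Theorem 5.1 holds.*

*Proof.* Each pattern stays in a fixed ball, together with its competitors for which $h|w|\le1$. Translate the patterns so that the distances between these balls exceed their diameters. Then dilate space and time by a factor $S\le1/8$ so small that the union of the balls has diameter less than $1/2$. This union embeds isometrically in $\mathbb T^d$, and $\Gamma$ is unchanged.

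Let $\bar\mu_s$, $0\le s\le S$, be the average of the resulting laws. Set $\mu=\bar\mu_0$, $T=2S$, and
$$\mathscr L(\xi,\nu)=W_1(\nu,\bar\mu_{\tau(\xi)}),\qquad\tau(\xi)=\min\{\operatorname{dist}(\xi_1,\mathbb Z),S\}.$$
Thus the leader serves as a clock. We have $V\ge0$. Moreover $V(0,0,\mu)=0$, because the followers can trace $\bar\mu_s$ and then rest.

For small $h$ and $y$ with $y_1>0$, the clock started at $(h,y)$ runs through $[y_1,S]$. So the value $V(h,y,(\mathrm{Id}+hw)\sharp\mu)$ is at least $\int_{y_1}^SW_1(\nu_s,\bar\mu_s)\,ds$ for some motion $\nu_s$ of the crowd with $\nu_{y_1}=(\mathrm{Id}+hw)\sharp\mu$.

Let $w$ be continuous. A $1$-Lipschitz function on one of the balls which vanishes somewhere remains $1$-Lipschitz when extended by zero on the other balls. By duality, $W_1(\nu_s,\bar\mu_s)$ therefore dominates the distance between the parts of these measures in any one ball. Rigidity now gives $c'>0$, independent of $w$, such that
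$$\liminf\frac{V(h,y,(\mathrm{Id}+hw)\sharp\mu)}{y_1}\ge c'\tag{5.2}$$
whenever $(h,y)\to0$ with $y_1>0$ and $h=O(y_1)$. Since $V$ is Lipschitz, (5.2) extends to all $w\in L^2_\mu$.

Consider any sequence $(h,y)\to0$ along which $y_1/(h+|y|)$ converges. If the limit is positive we use (5.2), and otherwise we use $V\ge0$. This shows that $(0,c'\mathbf e_1,0)\in\partial^-_{\rm map}V(0,0,\mu)$. For this triple $p_t+H=c'>0$. ∎

The next lemma says that a competitor of small cost rarely changes type. Put $D_s=\operatorname{dist}(Y_s,\bigcup_iE^i_s)$, so that
$$\mathbb E\int_\delta^1D_s\,ds\le J.\tag{5.3}$$

**Lemma 5.4.** *Consider a sequence as in Definition 5.2, with $J\le\delta$. Let $t\to0$ satisfy $\delta=o(t^2)$ and*
$$\operatorname{dist}(E^i_s,E^{i'}_s)\ge t/2\qquad(i\ne i',\ t\le s\le1).\tag{5.4}$$

(i) *Outside an event of probability at most $C\delta/t^2$, we have $\max_sD_s\le t/10$, and the type nearest to $Y_s$ is the same for all $s\in[t,1]$.*

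(ii) *One can couple $(Z',Y)$ with $(Z,I)$ so that, with probability tending to $1$,*
$$|Z-Z'|\le Ct,\qquad\operatorname{dist}(Y_s,E^I_s)=D_s\le t/10\quad\text{for all }s\in[t,1].$$

*Proof.* The function $s\mapsto D_s$ is $2M$-Lipschitz. If its maximum exceeds $t/10$, its integral is at least $t^2/C$. So (5.3) gives the bound in (i). The nearest type is then constant by (5.4) and continuity.

The function $s\mapsto W_1(\nu_s,\mu_s)$ is also $2M$-Lipschitz, so it is bounded by $C\sqrt\delta=o(t)$. Couple $Y_t$ and $X_t$ optimally, and glue the remaining variables. With probability tending to $1$ we have $|Y_t-X_t|\le t/10$. On this event the nearest type at time $t$ is $I$, and $|Z-Z'|\le Ct$. Together with (i), this proves (ii). ∎

In both constructions below, the binary digits of the coordinates of $Z$ are independent. Some are set to zero, and the others, called *free*, are uniform on $\{0,1\}$. Let $f(m)$ be the number of free digits in positions $1,\dots,m$, counted over all coordinates. Each cube of $\mathcal D_m$ has measure at most $C2^{-f(m)}$. Hence (5.1) holds if $\liminf f(m)/m>d'$.

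### 5.2. A smooth velocity set

Here half of the crowd runs to the right at full speed and half to the left. The two halves avoid each other by moving into separate lanes.

*Proof of Theorem 5.1 for $\Gamma_1$.* We may assume $d'>d-1$. Choose $\vartheta>1$ and an integer $N$ such that
$$d-1+\tfrac12\vartheta^{-3}-\vartheta^{-N}>d'.$$
Set
$$m_i=\lfloor\vartheta^{i-1}/2\rfloor,\quad m_i'=\lceil\vartheta^{i+2}\rceil,\quad r_i=2^{-m_i},\quad a_i=2^{-m_i'},\quad\Delta_i=[2^{-\vartheta^{i+1}},2^{-\vartheta^i}].$$
As $i\to\infty$, uniformly for $\delta\in\Delta_i$,
$$a_i=o(\delta),\qquad\delta=o(r_i^2).\tag{5.5}$$

Let $\mathcal I$ be the set of all sufficiently large integers in one residue class modulo $N$. We construct a pattern which is rigid on $\bigcup_{i\in\mathcal I}\Delta_i$. The $N$ classes then provide the patterns required by Lemma 5.3.

*The pattern.* For each $i\in\mathcal I$, set to zero the digits of $Z_1$ in positions $(m_i,m_i']$ and the digits of $Z_2$ in positions $(m_i,m_i+4]$. Every $x\in E$ then satisfies
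$$x_1\in r_i\mathbb Z+[0,a_i],\qquad x_2\in r_i\mathbb Z+[0,r_i/16].$$
The free digits of $Z_1$ have lower density at least
$$\lim_i\frac{m_i-m'_{i-N}}{m_i'}=\tfrac12\vartheta^{-3}-\vartheta^{-N}.$$
Those of each other coordinate have density $1$. So (5.1) holds.

Let $g(0)=0$, and let $\dot g$ be the indicator function of $\bigcup_{i\in\mathcal I}[r_i/8,r_i/4]$. The types are $\pm1$, and
$$X^\pm_s(x)=x\pm\big(s\mathbf e_1+g(s)\mathbf e_2\big).$$

*Separation.* If $s\in[r_i/8,r_i/4]$, the first coordinate of $X^+_s(x)-X^-_s(x')$ has modulus at least $r_i/4-a_i\ge r_i/8$. From time $r_i/4$ until the next such interval, or until time $1$ if there is none, we have
$$2g(s)=\tfrac14\sum_{j\in\mathcal I,\ j\ge i}r_j\in[r_i/4,r_i/2].$$
The second coordinate then has modulus at least $r_i/4-r_i/16$. Hence (5.4) holds with $t=r_i/8$.

*Rigidity.* Let $\delta\in\Delta_i$, and write $r=r_i$ and $a=a_i$. By (5.5), Lemma 5.4 applies. We work on the event given by its part (ii). The *lag*
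$$\Lambda_s=s-I\langle\mathbf e_1,Y_s-Z'\rangle$$
is continuous and nondecreasing, because $|v_1|\le1$ on $\Gamma_1$. For $s\in[t,1]$,
$$\operatorname{dist}(\Lambda_s,r\mathbb Z)\le D_s+a\le r/40 .$$
Moreover $|\Lambda_t|\le2t+O(\delta)<r/2$. So the multiple of $r$ nearest to $\Lambda_s$ is $0$ at $s=t$, and by continuity on all of $[t,1]$. Therefore
$$D_s\ge\Lambda_s-a\ge\Lambda_\delta-a=\delta-Ihw_1(Z')-a\qquad(t\le s\le1).$$

By independence, the event $\{Iw_1(Z)\le0\}$ has probability at least $1/2$. On it, the continuity of $w$ and (5.5) give $D_s\ge\delta-o(\delta)$. By (5.3), $\liminf J/\delta\ge1/2$. ∎

### 5.3. A velocity set with corners

Here there are three types, each confined to one side of the triangle. Over long ranges of scales, all nearby agents use one common side. Which side this is depends on finer and finer digits of their origin.

*Proof of Theorem 5.1 for $\Gamma_2$.* The lags of a curve $\gamma$ with respect to a point $x$ are
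$$\Lambda^k_s=s+\langle\mathbf n_k,\gamma_s-x\rangle,\qquad k\in\mathbb Z/3\mathbb Z .$$
They add up to $3s$, and they are nondecreasing if $\dot\gamma\in\Gamma_2$. Conversely, any three nondecreasing functions which vanish at $0$ and add up to $3s$ define a curve from $x$ with velocity in $\Gamma_2$, moving only in the first two coordinates.

*The initial law.* Choose $N\ge4$ with $d(1-3/N)>d'$, and set
$$r_l=2^{-(l-1)^2},\qquad a_l=2^{-(l+2)^2},\qquad\Delta_l=[2^{-(l+1)^2},2^{-l^2}].$$
Let $\mathcal I$ be the set of integers $l\ge10$ in one residue class modulo $N$. For each $l\in\mathcal I$, set to zero the digits of all coordinates of $Z$ in positions $((l-1)^2,(l+2)^2]$. The free digits have density $1-3/N$ in each coordinate, so (5.1) holds. Moreover
$$E\subseteq r_l\mathbb Z^d+[0,a_l]^d\qquad(l\in\mathcal I).\tag{5.6}$$

Choose $l_1<l_2<\cdots$ in $\mathcal I$ with $l_{n+1}\ge2l_n^2$, and put $t_n=2^{-l_n^2}$. The ratios $a_{l_n}/t_n$ and $t_n/r_{l_n}$ are at most $2^{-19}$ and tend to $0$. An *$n$-cell* is a nonempty set $E\cap(q+[0,a_{l_n}]^d)$, whose *corner* $q$ lies in $r_{l_n}\mathbb Z^d$.

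Let $j_n(Z)\in\mathbb Z/3\mathbb Z$ be the sum of the digits of $Z_1$ in positions $(l_n-1)^2-1$ and $(l_n-1)^2$. These two digits are free. So $j_n$ is constant on each $n$-cell and takes each value with probability at least $1/4$.

*The pattern.* Fix a parity. For each $n$ of that parity, define the lags of $X^i(x)$ with respect to $x$ on $[t_{n+2},t_n]$ as follows, where $j=j_n(x)$.

1. At the times $s=t_{n+2}$ and $s=t_n$, $(\Lambda^i,\Lambda^{i+1},\Lambda^{i+2})=(0,s,2s)$.
2. On $[t_{n+2},t_n/4]$, if $i=j$, these three lags grow at rates $(0,1,2)$. If $i\ne j$, then $\Lambda^i$ and $\Lambda^j$ are constant and the third lag grows at rate $3$.
3. On $[t_n/4,t_n]$ the lags are affine.

The lags are nondecreasing in rule 3, since none exceeds $3t_n/4$ at time $t_n/4$. From the largest $t_n$ of the chosen parity up to time $1$, use rule 2 with $j=1$ for every $x$. Note that type $i$ always has $\Lambda^i=0$.

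*Separation.* On $[t_{n+2},t_n]$, agents from different $n$-cells are at distance at least $t_n$. Consider agents of different types $i,i'$ from the same $n$-cell.

On $[t_{n+2},t_n/4]$, their lags $\Lambda^j$ are different elements of $\{0,t_{n+2},2t_{n+2}\}$. By (5.6) with $l=l_{n+2}$, their distance is at least
$$(t_{n+2}-2a_{l_{n+2}})/\sqrt2\ge t_{n+2}/2 .$$
The same argument applies on the last interval, which ends at time $1$.

On $[t_n/8,t_n]$, we may assume by symmetry that $i'\ne j$. Then $\Lambda^{i'}\ge t_n/8$ for type $i$, while $\Lambda^{i'}=0$ for type $i'$. The distance is at least $(t_n/8-2a_{l_n})/\sqrt2\ge t_n/16$.

Hence (5.4) holds with $t=t_n/8$, for every $n$ of the chosen parity.

*Rigidity.* We prove rigidity on the union of the sets $\Delta_l$ with $l\in\mathcal I$ and $l_{n+1}\le l<l_{n+2}$, where $n$ has the chosen parity. The $2N$ choices of class and parity cover all small $\delta$, as Lemma 5.3 requires.

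For such a $\delta$, write $r=r_l$, $a=a_l$ and $t=t_n/8$. Since $\delta/r\le2^{1-2l}\le2t_n^4$, we have
$$t_{n+2}\le\delta,\qquad a=o(\delta),\qquad\delta=o(t^2r).\tag{5.7}$$
So Lemma 5.4 applies. From now on $\Lambda^k$ denotes the lags of the competitor $Y$ with respect to $Z'$. They satisfy $\Lambda^k_s\ge\Lambda^k_\delta\ge-C\delta$. Since $J\le\delta$, there are times $s_1\in[t,2t]$ and $s_2\in[1/2,1]$ at which $W_1(\nu_s,\mu_s)\le\delta/t$.

*Step 1: the lag at time $s_1$.* Let $q$ be the corner of an $n$-cell on which $j_n=j$, and define $\varphi(y)=\langle\mathbf n_j,y-q\rangle$ on $B(q,r_{l_n}/4)$. This function is $\sqrt2$-Lipschitz on the union of these balls. Since $Y_{s_1}$ and $Z'$ lie in the same ball,
$$\mathbb E\,\Lambda^{j_n(Z')}_{s_1}=s_1+\int\varphi\,d\nu_{s_1}-\int\varphi\,d\mu_0 .$$
If $\nu_{s_1}$ is replaced by $\mu_{s_1}$, the right-hand side is at most $2t_{n+2}\le2\delta$, by rule 2. So the expectation is at most $C\delta/t$. By Markov's inequality and (5.7), $\Lambda^{j_n(Z')}_{s_1}\le r/8$ with probability tending to $1$.

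*Step 2: the growth of the lag after $s_1$.* For $s\in\{s_1,s_2\}$, put $\chi_s(y)=s+\langle\mathbf n_i,y\rangle$ when $\operatorname{dist}(y,E^i_s)\le t/10$. By (5.4), $\chi_s$ extends to a function on $\mathbb R^d$ which is bounded by $C$ and is $C/t$-Lipschitz. Since $\chi_s(X_s)=\langle\mathbf n_I,Z\rangle$ does not depend on $s$,
$$\mathbb E\big[\chi_{s_2}(Y_{s_2})-\chi_{s_1}(Y_{s_1})\big]\le C\delta/t^2 .$$
Outside the exceptional event of Lemma 5.4(i), the integrand equals $\Lambda^i_{s_2}-\Lambda^i_{s_1}\ge0$, where $i$ is the nearest type. The exceptional event contributes at most $C\delta/t^2$ in modulus. By Markov's inequality and (5.7), this increment is at most $r/8$ with probability tending to $1$.

*Step 3: conclusion.* Since $\sum_k\mathbf n_k=0$, there is a Borel index $k(x)$ with $\langle\mathbf n_{k(x)},w(x)\rangle\ge0$. Use the coupling of Lemma 5.4(ii), and consider the event
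$$B=\{I=j_n(Z)=k(Z)\}.$$
The variable $k(Z)$ can be approximated in probability by functions of finitely many digits. These are independent of $j_n(Z)$ for large $n$. Hence $\liminf\mathbb P(B)\ge\frac13\cdot\frac14$.

With probability tending to $1$, $Z$ and $Z'$ lie in the same $n$-cell and the nearest type is $I$. So on $B$, outside an event of vanishing probability, Steps 1 and 2 and the continuity of $w$ give
$$\delta-o(\delta)\le\Lambda^I_\delta\le\Lambda^I_s\le r/4\qquad(t\le s\le1/2).$$
On the other hand, (5.6) gives $\operatorname{dist}(\Lambda^I_s,r\mathbb Z)\le2D_s+2a$ for these $s$. Thus $D_s\ge\delta/2-o(\delta)$ on $[t,1/2]$. By (5.3), $\liminf J/\delta\ge1/48$. ∎

**Remark 5.5.** The construction for $\Gamma_1$ uses the segments in its boundary. It therefore leaves open whether the exponent in Theorem 4.1(c) can be lowered for strictly convex bodies, such as the Euclidean ball. We also do not claim that the conditions of Theorem 4.1 are necessary for an individual measure.

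## Appendix A. Some technical lemmas

The first lemma is a mean field version of Filippov's estimate.

**Lemma A.1.** *Let $\zeta$ be an $M$-Lipschitz curve on $[t,T]$, let $\beta$ be a probability on such curves, and set $\nu_s=e_s\sharp\beta$. Define*
$$\epsilon_0(s)=\operatorname{dist}(\dot\zeta_s,F(s,\zeta_s,\nu_s))+\big\|\operatorname{dist}(\dot\gamma_s,G(s,\zeta_s,\gamma_s,\nu_s))\big\|_{L^2_\beta}.$$
*Then, with $C$ depending only on the data,*
$$V(t,\zeta_t,\nu_t)\le\int_t^T\mathscr L(\zeta_s,\nu_s)\,ds+\mathscr G(\zeta_T,\nu_T)+C\int_t^T\epsilon_0(s)\,ds .$$

*Proof.* Let $\zeta^0=\zeta$, and let $Y^0$ be a random curve with law $\beta$. Keeping the initial values fixed, define $\dot\zeta^{n+1}_s$ and $\dot Y^{n+1}_s$ as the projections of $\dot\zeta^n_s$ and $\dot Y^n_s$ onto
$$F(s,\zeta^n_s,\operatorname{Law}Y^n_s)\qquad\text{and}\qquad G(s,\zeta^n_s,Y^n_s,\operatorname{Law}Y^n_s).$$
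Set $\epsilon_n(s)=|\dot\zeta^{n+1}_s-\dot\zeta^n_s|+\|\dot Y^{n+1}_s-\dot Y^n_s\|_{L^2}$. For $n=0$ this agrees with the statement.

For $n\ge1$, the Lipschitz continuity of $F$ and $G$ gives $\epsilon_n(s)\le C\int_t^s\epsilon_{n-1}$. Hence $\sum_n\int\epsilon_n\le e^{CT}\int\epsilon_0$. Almost surely, the iterates converge uniformly and their velocities converge a.e. The limit is an admissible trajectory from $(\zeta_t,\nu_t)$. It stays within $C\int\epsilon_0$ of $(\zeta_s,\nu_s)$, and the costs are Lipschitz. ∎

**Lemma A.2.** *Let $\mu$ have full dimension. There is a sequence $h_n\to0^+$ such that, for every Borel family $\kappa_x\in\mathscr P(\overline B_M)$ with barycenters $w(x)$,*
$$W_2\big(\mu[h_n\kappa],(\mathrm{Id}+h_nw)\sharp\mu\big)=o(h_n).$$
*If $\mu$ is absolutely continuous, every sequence $h_n\to0^+$ has this property.*

*Proof.* *Step 1: choice of the scales.* Let $\mu^m$ be the density obtained by spreading the mass of each cube of $\mathcal D_m$ uniformly over that cube. Define $m_n$ by $2^{-m_n-1}<h_n\le2^{-m_n}$. We will use only the property
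$$\|\mu^{m_n+j}-\mu^{m_n-j}\|_{L^1}\to0\qquad\text{for every }j.\tag{A.1}$$
If $\mu$ is absolutely continuous, then $\mu^m\to\mu$ in $L^1$, so (A.1) always holds.

In general, the sequence $b_m=dm-\mathrm{Ent}_m(\mu)$ is nondecreasing. Indeed, for $m'>m$, the difference $b_{m'}-b_m$ is the relative entropy of $\mu^{m'}$ with respect to $\mu^m$. Full dimension means that $\liminf b_m/m=0$. Hence we can choose $m_n>n$ with $b_{m_n+n}-b_{m_n-n}\le1/n$. Pinsker's inequality gives (A.1), with $h_n=2^{-m_n}$.

*Step 2: the unit cube.* Let $Q=[0,1]^d\subseteq\mathbb R^d$, and let $\kappa$ be independent of $x$. We show that
$$\omega_\kappa(\epsilon):=\epsilon^{-1}W_2\big(\mathbf 1_Q[\epsilon\kappa],\mathbf 1_Q[\epsilon\delta_w]\big)\to0\qquad\text{as }\epsilon\to0 .$$
By translation we may assume that $w=0$ and that $\kappa$ is supported in $\overline B_{2M}$. Take $\varphi\in C_c^\infty(\operatorname{int}Q)$ with $0\le\varphi\le1$. For small $\epsilon$, the function $f=\mathbf 1_Q-\varphi+\varphi[\epsilon\kappa]$ is a probability density on $Q$. Since $\kappa$ is centred, Taylor's formula gives $\|f-1\|_{L^\infty(Q)}\le C_\varphi\epsilon^2$.

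The inequality $W_2(f,\mathbf 1_Q)\le2\|f-1\|_{\dot H^{-1}(Q)}$ of [Pe], together with Poincaré's inequality, gives $W_2(f,\mathbf 1_Q)\le C_\varphi'\epsilon^2$. Also
$$W_2(f,\mathbf 1_Q[\epsilon\kappa])\le2M\epsilon\,\|\mathbf 1_Q-\varphi\|_{L^1}^{1/2}.$$
Let $\epsilon\to0$ and then $\varphi\to\mathbf 1_Q$.

*Step 3: conclusion.* Replacing $\kappa$ by another family $\kappa'$ moves each of the two measures in the statement by at most $h_n\big(\int W_2^2(\kappa_x,\kappa'_x)\,d\mu\big)^{1/2}$. By approximation, we may therefore assume that $\kappa_x$ is constant on the cubes of some fixed $\mathcal D_{m_0}$.

Fix $j$, and let $n$ be so large that $m_n-j\ge m_0$. Replacing $\mu$ by $\mu^{m_n+j}$ moves each of the two measures by at most $C2^{-j}h_n$. Write
$$\mu^{m_n+j}=\sum_{Q\in\mathcal D_{m_n-j}}c_Q\mathbf 1_Q+\varrho_n,$$
where $c_Q$ is the minimum of this density on $Q$. Then $\varrho_n\ge0$, and by (A.1)
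$$|\varrho_n|\le2^{2jd}\,\|\mu^{m_n+j}-\mu^{m_n-j}\|_{L^1}\to0 .$$
Thus $\varrho_n$ contributes $o(h_n)$. Apply Step 2 to each cube $Q$ after rescaling, and use the subadditivity of $W_2^2$. We obtain
$$\limsup_n\frac1{h_n}W_2\big(\mu[h_n\kappa],(\mathrm{Id}+h_nw)\sharp\mu\big)\le C2^{-j}+\max_x\ \sup_{\epsilon\le2^{-j}}\omega_{\kappa_x}(\epsilon).$$
The maximum involves only finitely many measures $\kappa_x$. Letting $j\to\infty$ completes the proof. ∎
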